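# Denoising long records: the training time costs only a logarithm for unknown planar polynomial ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Equation discovery methods denoise a trajectory by using the fact that it solves some ODE from a candidate library. For a fixed training time, the benchmark for the total squared error is the noise variance times the library size. We determine what happens on long records. Consider a bounded trajectory of an unknown autonomous polynomial system with two states, degree $d$ and bounded coefficients, measured $N$ times on $[0,T]$ with Gaussian noise of variance $\sigma^2$. We prove that the (nonconvex) least-squares fit over this class has expected total squared error at most $d^{C}\sigma^2\log(T(2+N/\sigma))$. No rank, conditioning, stability or sampling assumption is needed. At a fixed degree, noise level and sampling step, the order $\log T$ is minimax optimal. The proof rests on a quantitative form of the Poincaré–Bendixson theorem: these trajectories can be covered to accuracy $\delta$ by $(T/\delta)^{d^C}$ curves. Polylogarithmic bounds hold for bounded analytic vector fields and, under random or sufficiently dense sampling, for the state derivatives. With three states the conclusion fails. For the Rössler system, order $\sigma^2T$ measurements are necessary even when the equations are known.

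## 1. Introduction

Methods such as SINDy [1] and its weak formulation [2] learn governing equations by regression on a library of candidate functions. Their success depends on how well the states, and often their derivatives, can be extracted from noisy data. Several approaches therefore use the library during denoising, either through a projection [3] or by fitting the states and the equation together [4, 5]. The premise is that a solution of an unknown ODE has far fewer degrees of freedom than an arbitrary smooth curve.

Wentz and Doostan [3] quantified this premise. Projecting the data onto the exact integrated library with $p$ terms leaves an expected squared error of $\sigma^2(p+1)$ per state, up to quadrature error, and their iterative denoiser nearly reaches this value in experiments. The exact library depends on the unknown trajectory, however. Their guarantee for a computable projection holds the training time fixed and depends on the conditioning of the library. This leaves open the regime in which the ODE should help most. The total error of a generic smoother grows in proportion to the length of the record, whereas the number of unknown coefficients does not grow at all.

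Counting coefficients does not settle the question, because solutions can depend on them with exponential sensitivity. The covering bounds of Zhu and Mirzaei [6] pass through Grönwall's inequality and give a metric entropy linear in the training time. Horbelt and Timmer [7] studied scaling laws for parameter estimates in particular long records. Lalley and Nobel [8] gave conditions under which chaotic signals can or cannot be denoised; see [9] for a survey. Flows on surfaces have zero topological entropy [10], and finer growth rates are known for special classes [11, 12], but these results concern one flow at a time. A statistical bound must be uniform over the unknown equation. It must therefore cover orbits that pass exponentially close to saddles. It must also cover canards [13], which change visibly under exponentially small changes of a coefficient.

We show that for two states the entropy of the whole polynomial class is logarithmic in the training time and polynomial in the library size. This gives the optimal order of the denoising error on long records.

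The proof has two main steps. First, we cut the plane into cells on which the divergence of the field is represented by an almost closed one-form. Second, we show that the maps across these cells have logarithmically bounded distortion in the hyperbolic metric of an interval, even when they contract or expand exponentially. Bounded-variation and cross-ratio estimates are classical tools of one-dimensional dynamics, the former going back to Denjoy [14]. Our choice of cell centers is modelled on preparation theorems [15]. A recent preprint on Hilbert's sixteenth problem [16] also cuts orbits into passages of finitely many types, in order to count limit cycles. We do not use its results.

Section 2 states the problem, and Section 3 presents the estimator and the results. Section 4 proves the covering bound. Sections 5 and 6 contain examples and a discussion, and Appendix A contains the statistical arguments.

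## 2. Problem statement and notation

We consider a trajectory $u^*:[0,T]\to[-1,1]^2$, with $T\ge1$, of an unknown system $\dot u^*=G(u^*)$. The measurements are
$$Y_i=u^*(t_i)+\epsilon_i,\qquad i=1,\dots,N,$$
where $t_i\in[0,T]$ and the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2I)$ vectors.

### 2.1. Monomial and analytic classes

For $d\ge2$, let $\theta_1,\dots,\theta_p$ be the monomials of total degree at most $d$, so that $p=(d+1)(d+2)/2$. Let $\mathcal P_d(T)$ be the set of all solutions $u:[0,T]\to[-1,1]^2$ of all systems
$$\dot u_k=\sum_{j=1}^pc_{k,j}\,\theta_j(u),\qquad \|c_k\|_1\le1,\quad k=1,2.$$

For $0<\omega\le1$, let $\Omega_\omega=\{z\in\mathbb C^2:\operatorname{dist}(z_k,[-1,1])<\omega,\ k=1,2\}$. We define $\mathcal A_\omega(T)$ in the same way as $\mathcal P_d(T)$, using all real fields whose components are holomorphic and bounded by $1$ on $\Omega_\omega$. Both classes are compact in the uniform norm.

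**Remark 1.** If the states are bounded by $S\ge1$ and $\|c_k\|_1\le A$, rescaling gives the form above with $T=AS^{d-1}t_{end}$. Large coefficients, and hence stiffness, thus enter our bounds only through $T$.

### 2.2. Additional notation

We write $\|f\|^2=T^{-1}\int_0^T|f|^2dt$, $\operatorname{Var}$ for total variation, and $V\wedge W=V_1W_2-V_2W_1$. The covering number $\mathsf N(\mathcal U,\delta)$ is the least number of uniform balls of radius $\delta$, centered in $\mathcal U$, that cover $\mathcal U$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 3. Overview of the estimator and results

Our main result counts the distinguishable trajectories.

**Theorem 1.** For all $d\ge2$, $T\ge1$ and $0<\delta\le1/2$,
$$c\log(T/\delta)\le\log\mathsf N(\mathcal P_d(T),\delta)\le d^C\log(T/\delta),$$
$$\log\mathsf N(\mathcal A_\omega(T),\delta)\le C_\omega\log^C(T/\delta).$$

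Let $\mathcal U$ be either class. We denoise by least squares,
$$\hat u\in\operatorname*{argmin}_{u\in\mathcal U}\ \sum_{i=1}^N|Y_i-u(t_i)|^2,\tag{1}$$
with any measurable choice of minimizer. This requires no knowledge of $\sigma$.

**Theorem 2.** Let $u^*\in\mathcal U$. Put $\delta=(2+N/\sigma)^{-1}$, $L=\log(T/\delta)$ and $\mathcal H=1+\log\mathsf N(\mathcal U,\delta)$. Thus $\mathcal H\le d^CL$ for $\mathcal P_d(T)$, and $\mathcal H\le C_\omega L^C$ for $\mathcal A_\omega(T)$. In the polynomial case set $\omega=1/d$.

(a) For any sampling times,
$$\mathbb E\sum_{i=1}^N|\hat u(t_i)-u^*(t_i)|^2\le16\sigma^2\mathcal H.$$

(b) If the times are independent, uniform on $[0,T]$ and independent of the noise, then
$$\mathbb E\Big[\|\hat u-u^*\|^2+\frac{\omega^2}{L^4}\|\dot{\hat u}-\dot u^*\|^2\Big]\le\frac{C(1+\sigma^2)\mathcal H}{N}.$$

(c) If the times are equispaced on $[0,T]$ with step $\Delta t\le c\omega/L^2$, then the bound in (b) holds with $\sigma^2$ in place of $1+\sigma^2$.

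Part (b) allows $N$ to be much smaller than $T$. A record containing order $T$ oscillations can be reconstructed to fixed accuracy from order $\log T$ random measurements when $d$ and $\sigma$ are fixed. The next result shows that neither the logarithm nor the restriction to two states can be removed.

**Theorem 3.** (a) Let $T\ge100$, and let the times be equispaced with $\Delta t\le1$. Every estimator satisfies
$$\sup_{u^*\in\mathcal P_d(T)}\mathbb E\sum_i|\hat u(t_i)-u^*(t_i)|^2\ge c\min\{N,\sigma^2\log T\}.$$

(b) Suppose a known $C^1$ field on $\mathbb R^m$ has a compact invariant set $K$ of positive topological entropy. There is $c_K>0$ such that, whenever $N\le c_K\sigma^2T$, every estimator satisfies
$$\sup_{u^*(0)\in K}\mathbb E\|\hat u-u^*\|^2\ge c_K.$$
Here the times may be fixed, or drawn independently of the trajectory and the noise.

For fixed $d$, $\sigma$ and $\Delta t\le1$, Theorems 2(a) and 3(a) show that the minimax total squared error has exact order $\log T$ as $T\to\infty$.

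## 4. Theoretical work

It is inexpensive to specify the vector field to polynomial accuracy. The main task is to count the trajectories that remain possible afterwards.

**Proposition 1.** There is an absolute constant $n_0$ with the following property. Let $\Lambda=C_\omega dT/\delta$, with $C_\omega$ sufficiently large, and let $\eta=\Lambda^{-d^{n_0}}$. Let $\mathcal G$ be a set of real fields with components holomorphic and bounded by $1$ on $\Omega_\omega$. Suppose that, uniformly on $\Omega_\omega$, these fields are within $\eta$ of one another and within $\Lambda^{-n_0}$ of a real polynomial field $F=(P,Q)$ of degree at most $d$. Then any family of their trajectories $[0,T]\to[-1,1]^2$ with pairwise uniform distances greater than $\delta$ has at most $\Lambda^{d^C}$ members.

We use three terms throughout the proof.

- A count is *few* if it is at most $d^{O(1)}$.
- A number is *moderate* if its modulus is at most $\Lambda^{O(1)}$.
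- A number is *visible* if its modulus is at least $\Lambda^{-O(1)}$.

These exponents are absolute and independent of $n_0$, which is chosen last. From Section 4.2 on, $M$ denotes a moderate bound, $B$ denotes a bound of the form $d^{O(1)}\log\Lambda$, and multiplicative constants $C$ may depend on $\omega$. Cauchy's estimates bound the derivatives of the fields near the square $\mathcal K=[-1-\omega/4,1+\omega/4]^2$.

### 4.1. Distortion estimates for interval maps

On an interval with endpoints $a$ and $b$, the *logit* of $s$ is $\log\frac{s-a}{b-s}$. A $C^2$ diffeomorphism $\psi$ from this interval onto another induces an increasing map $\psi^\sharp:\mathbb R\to\mathbb R$, given by
$$\psi^\sharp\Big(\log\frac{s-a}{b-s}\Big)=\log\frac{\psi(s)-\psi(a)}{\psi(b)-\psi(s)}.$$
We define the distortion of $\psi$ as $\mathcal V(\psi)=\operatorname{Var}\log(\psi^\sharp)'$. It does not depend on the order of the endpoints.

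**Lemma 1.** Let $\psi$ be a $C^2$ diffeomorphism defined on $[a,b]$.

(i) $\mathcal V$ is subadditive under composition, $\mathcal V(\psi^{-1})=\mathcal V(\psi)$, and $|\log(\psi^\sharp)'|\le\mathcal V(\psi)$.

(ii) $\mathcal V(\psi)\le3\operatorname{Var}\log|\psi'|$.

(iii) Suppose $\psi'=e^A$ with $0\le A'\le M$, and $(s-a)A'(s)$ has at most $k$ intervals of monotonicity. Then $\mathcal V(\psi)\le(k+1)\log(1+M(b-a))$.

(iv) If $\log|\psi'|$ is $M$-Lipschitz, then $\log(\psi^\sharp)'$ is $M(b-a)$-Lipschitz. If $\log|\psi'|$ and $\log|\tilde\psi'|$ differ by at most $\varepsilon$ after an affine identification of the domains, then $|\psi^\sharp-\tilde\psi^\sharp|\le2\varepsilon$.

*Proof.* Let $m(s,t)$ be the mean of $|\psi'|$ on $[s,t]$. At the logit of $s$,
$$\log(\psi^\sharp)'=\log|\psi'(s)|-\log m(a,s)-\log m(s,b)+\log m(a,b).\tag{2}$$
This tends to zero at both ends. Together with the chain rule, that proves (i).

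We use the following observation. If $x(a)=y(a)$ and $x'$ has the sign of $y-x$, then $|y-x|'\le|y'|-|x'|$ almost everywhere, and hence $\operatorname{Var}x\le\operatorname{Var}y$. Since $(s-a)\partial_sm(a,s)=|\psi'(s)|-m(a,s)$, we obtain $\operatorname{Var}\log m(a,\cdot)\le\operatorname{Var}\log|\psi'|$. The same bound holds for $m(\cdot,b)$, which proves (ii).

For (iii), put $q=\psi'/m(a,\cdot)$. Then $q(a)=1$ and
$$(s-a)(\log q)'=1+(s-a)A'-q.$$
The observation gives
$$\operatorname{Var}\log q\le\operatorname{Var}\log(1+(s-a)A')\le k\log(1+M(b-a)).$$
Moreover, $m(s,b)$ increases from $m(a,b)\ge\psi'(b)/(1+M(b-a))$ to $\psi'(b)$. Now apply (2).

For (iv), each nonconstant term of (2) is $M$-Lipschitz in $s$, and $s$ is $(b-a)/4$-Lipschitz in its logit. The last claim holds because $\psi^\sharp$ is the logarithm of $\int_a^s\psi'\big/\int_s^b\psi'$. ∎

Part (iii) explains the use of logits. The exponential map on an interval of length $T$ has $\operatorname{Var}\log\psi'=T$, but $\mathcal V(\psi)=O(\log T)$.

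We next show that a monotone orbit is determined stably by its map in logit coordinates and three further numbers. For $s_0<\dots<s_{n+1}$ and $1\le j\le n-1$, define
$$z_j=\log\frac{s_j-s_0}{s_n-s_j},\qquad a=\log\frac{s_1-s_0}{s_{n+1}-s_0},\qquad b=\log\frac{s_n-s_1}{s_{n+1}-s_n}.\tag{3}$$

**Lemma 2.** Let $B\ge1$ and $3\le n\le e^B$. Let $R:[s_0,s_n]\to[s_1,s_{n+1}]$ be a $C^2$ diffeomorphism with $R(s_j)=s_{j+1}$. Suppose that $\mathcal V(R)\le B$, that $|\log R'|\le e^B$, and that $\log(R^\sharp)'$ is $e^B$-Lipschitz. Then the numbers in (3) have modulus at most $e^{CB}$.

Let $\tilde R$ be a second such map with the same $n$. If $R^\sharp,z_1,a,b$ differ from their counterparts by at most $\varepsilon\le e^{-CB}$, then $|z_j-\tilde z_j|\le e^{CB}\varepsilon$ for all $j$.

*Proof.* The ratio of two consecutive gaps $s_{j+1}-s_j$ is a value of $R'$, which gives the first claim.

Put $y_j=R^\sharp(z_j)$. This is the logit of $s_{j+1}$ in $[s_1,s_{n+1}]$, so $y_{n-1}=b$. Changing to the logit of $[s_0,s_n]$ gives $z_{j+1}=H(y_j)$ for $j\le n-2$, where
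$$H(y)=z_1+\log(1+e^{y-a})-\log(1-e^{y-b}),\qquad y<b.$$
The function $H$ is increasing and convex.

We claim that $e^{y_1-a}+e^{y_1-b}\ge e^{-B}/10$. Otherwise $y_1+1<b$, and $H(y)\le z_1+e^{-B}$ for all $y\le y_1+1$. Since $R^\sharp$ is $e^B$-Lipschitz, induction gives $y_j\le y_1+1$ for all $j\le n-1$. This contradicts $y_{n-1}=b$.

The claim implies that $H'(y_1)$ and $z_2-z_1$ are at least $ce^{-B}$. Applying it to the reversed orbit gives $b-y_{n-2}\ge ce^{-B}$. Hence $H'(y_{n-2})\le Ce^B$ and $z_{n-1}-z_{n-2}\ge ce^{-2B}$.

Let $\Pi=H\circ R^\sharp$. Since $H'$ is monotone, $\operatorname{Var}\log\Pi'=O(B)$ on $[z_1,z_{n-2}]$. For some $K=e^{O(B)}$, on a $1/K$-neighborhood of this interval we have
$$|\Pi'|\le K,\qquad|\Pi''|\le K,\qquad|\Pi-\tilde\Pi|\le K\varepsilon.$$

The displacement $\Pi(z)-z$ is positive on $[z_1,z_{n-2}]$ and is at least $ce^{-2B}$ at both ends. Let $\rho$ be its minimum, attained at $z_*$, and suppose $\rho$ is less than half of each end value. Then $\Pi'(z_*)=1$, so the displacement is at most $2\rho$ for $|z-z_*|\le\sqrt{\rho/K}$. In particular, this interval lies inside $[z_1,z_{n-2}]$. The first orbit point beyond $z_*$ is at most $z_*+\rho$, and the orbit passes the right end of the interval within $n$ steps. Thus $\sqrt{\rho/K}\le3n\rho$. In either case $\rho\ge e^{-O(B)}$.

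All gaps $\Delta_j=z_{j+1}-z_j$ therefore lie between $e^{-O(B)}$ and $e^{O(B)}$. For $j\le n-3$, the ratio $\Delta_{j+1}/\Delta_j$ is a value of $\Pi'$ on $[z_j,z_{j+1}]$. These intervals have disjoint interiors, so
$$\prod_{l=i}^{j-1}\Pi'(z_l)\le e^{\operatorname{Var}\log\Pi'}\,\frac{\Delta_j}{\Delta_i}\le e^{O(B)},\qquad i\le j\le n-2.$$
The remaining factor $\Pi'(z_{n-2})$ is at most $K$. The errors $e_j=\tilde z_j-z_j$ satisfy
$$e_{j+1}=\Pi'(z_j)e_j+O(Ke_j^2+K\varepsilon).$$
Summing this recursion gives $|e_j|\le e^{O(B)}(\varepsilon+\max_{i<j}e_i^2)$, and induction completes the proof. ∎

### 4.2. Representing the divergence by an almost closed form

Call a semialgebraic set or function *simple* if it is described by few polynomials of degree $d^{O(1)}$. We use the following standard consequences of cylindrical decomposition in a fixed number of variables [17].

- Boolean combinations of few simple sets are simple. So are projections, derivatives and boundary values of simple objects.
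- Few simple sets have a compatible cylindrical decomposition with few simple cells.
- A simple function of one variable is analytic and monotone on each of few intervals that cover its domain up to few points.

Only a bounded number of these operations will be nested.

**Lemma 3.** Let $v>0$ be visible. Up to few simple curves and points, the set $\{\max(|P|,|Q|)>v\}\cap\mathcal K$ is a disjoint union of few simple open sets with the following properties. Each lies in $\{|P|>v\}$ or in $\{|Q|>v\}$, and carries a simple analytic one-form $\alpha$ with
$$\alpha(F)=\operatorname{div}F,\qquad|\alpha|\le M,\qquad\iint|d\alpha|\le B.$$

*Proof.* By symmetry it suffices to treat $\{|P|>v\}$. Write the coordinates as $(x,y)$ and put $f=Q/P$. On this set, $f$, $f_y$ and $f_{yy}$ are moderate. Since
$$\operatorname{div}F=F\cdot\nabla\log|P|+Pf_y,$$
it suffices to arrange $\alpha(F)=Pf_y$ and then add the closed form $d\log|P|$. We may assume $f_y\not\equiv0$. Put $D=4d$ and $K=100D$, and choose a visible $\rho<1$ with $\rho\sup|f_{yy}|\le1$.

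*Centers.* For all but few $x$, the rational function $f_y(x,\cdot)$ has at most $D$ complex zeros and poles, counted with multiplicity. The *first centers* are their real parts that lie in $[-4,4]$, together with the constant $0$. For each first center $\phi(x)$, the *second centers* are the nondegenerate zeros in $[-4,4]$ of $f(x,\cdot)-\phi'(x)$. Away from few values of $x$, the centers form few simple analytic functions on intervals.

*The form attached to a center.* For any center $\phi$, put $w=y-\phi(x)$. On the set where
$$|w|\ge\rho\quad\text{and}\quad|wf_y|\le K|f-\phi'|,\tag{4}$$
use the form
$$\alpha=\kappa\,\frac{dw}{w},\qquad\kappa=\frac{wf_y}{f-\phi'}.$$
It satisfies $\alpha(F)=Pf_y$ and $|\alpha|\le|f_y|+(1+|f|)K/\rho$. In the coordinates $(x,w)$ we have $d\alpha=\partial_x\kappa\,dx\wedge dw/w$. For fixed $w$, the function $\kappa$ is bounded by $K$ and has few intervals of monotonicity. Integrating first in $x$ therefore gives
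$$\iint|d\alpha|\le d^{O(1)}\int_\rho^6\frac{dw}{w}\le B.$$
Where (4) holds for several centers, use the first in a fixed order.

*The remaining points.* Where (4) fails for every center, use $\alpha=f_y\,dx$. We must bound the integral of $|f_{yy}|$ over this set. Points within vertical distance $\rho$ of a center contribute $d^{O(1)}$, by the choice of $\rho$.

At any other point $(x,y)$, let $\phi$ be the nearest first center, at distance $b\in[\rho,2]$. Every zero and pole of $f_y(x,\cdot)$ is at distance at least $b$ from $y$. Hence $|f_{yy}|\le D|f_y|/b$ at this point, and $f_y$ changes by a factor of at most $e^{0.1}$ within vertical distance $b/(20D)$.

The failure of (4) gives $|f-\phi'|<b|f_y|/K$. So $f(x,\cdot)-\phi'(x)$ has a nondegenerate zero within that distance, which is a second center $\chi$. Put
$$a=f_y(x,\chi),\qquad w=y-\chi,\qquad\ell=\chi-\phi.$$
Then $b/2\le|\ell|\le2b$ and $|f-\phi'|\ge0.8|aw|$. The failure of (4) for $\chi$ gives $|f-\chi'|\le0.1|aw|$. Subtracting, we find
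$$|w|\le2|\ell'/a|,\qquad\text{while}\qquad|f_{yy}|\le3D|a/\ell|.$$

For fixed $x$, the points associated with the pair $(\phi,\chi)$ thus contribute at most $12D|\ell'/\ell|$ to $\int|f_{yy}|\,dy$. They occur only when $\rho/2\le|\ell|\le4$. Since $\ell$ has few intervals of monotonicity, the integral in $x$ is at most $B$. Summing over the few pairs proves the lemma. ∎

### 4.3. Cells and passages

We choose visible numbers
$$r\gg v\gg\mu\gg\nu$$
in this order. Each is a negative power of $\Lambda$ with a sufficiently large absolute exponent. We later take $n_0$ so large that $\Lambda^{-n_0}\ll\nu$.

By a *saddle* we mean a zero $e$ of $F$ within distance $1/\Lambda$ of $[-1,1]^2$ with $\det DF(e)\le-T^{-2}/2$. Bézout's theorem gives at most $d^2$ saddles. Their mutual distances, their eigenvalues $\lambda_+>0>-\lambda_-$, and the angles between their unit eigenvectors $e_\pm$ are visible, with exponents independent of $r$. Surround each saddle by the parallelogram
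$$\{e+r(\xi_0e_++\zeta_0e_-):|\xi_0|,|\zeta_0|<1\}.$$

For a trajectory $u$ of $G\in\mathcal G$, let $[t_-,t_+]$ be the smallest interval containing all times with $|\dot u|\ge\Lambda^{-4}$. On each complementary interval, $u$ moves by at most $\Lambda^{-3}$.

**Lemma 4.** If $t_0\in[t_-,t_+]$ and $|\dot u(t_0)|\le10v$, then $u(t_0)$ is within $CT^2v$ of a saddle.

*Proof.* Let $(t',t'')$ be the maximal interval around $t_0$ on which $|\dot u|<\Lambda^{-4}$. The speed equals $\Lambda^{-4}$ at both ends. On this interval, $V=\dot u$ satisfies
$$\dot V=(J+O(T\Lambda^{-4}))V,\qquad J=DG(u(t_0)).$$
Suppose both eigenvalues of $J$ have real part at most $1/T$. The Schur form then gives $|e^{tJ}|\le CT$ for $0\le t\le T$. Grönwall's inequality yields $|V(t'')|\le CTv<\Lambda^{-4}$, a contradiction.

So one eigenvalue has real part greater than $1/T$. By time reversal, the other has real part less than $-1/T$. Thus $\det J<-T^{-2}$ and $|J^{-1}|\le CT^2$. Newton's method for $F$, started at $u(t_0)$, converges to the required saddle. ∎

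**Cells.** Take a cylindrical decomposition of $\mathcal K$ compatible with the parallelograms, the sets of Lemma 3 and the sign of $\operatorname{div}F$. Regard each parallelogram as a single *saddle cell*. The other two-dimensional cells that carry a form are *regular cells*. Each lies between two graphs, so its closure is a closed topological disc.

Subdivide the cell boundaries into few vertices and few disjoint open *edges* so that the following hold.

- Each edge is an analytic graph $\gamma(s)$ of slope at most one in modulus over a coordinate axis, where $s$ is that coordinate. Its second derivative is monotone and does not change sign.
- The form of each adjacent regular cell extends continuously to the edge. The function $\alpha(\gamma')$ is analytic and does not change sign.

The first property implies $|\gamma''|\le C/\nu$ at parameter distance at least $\nu/4$ from the ends of the edge.

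**General position.** Translate all cells and forms by a vector $h$ with $|h|\le\mu$. Say that $u$ is in *general position* if it stays at distance at least $\nu$ from the vertices, and if $|\dot u\wedge\gamma'|\ge\nu$ whenever it meets an edge.

By the area formula for the map $(t,s)\mapsto u(t)-\gamma(s)$, each edge excludes a set of vectors $h$ of area $O(\nu T)$. So does each vertex. For $\nu$ small enough, every trajectory is in general position for at least half of all $h$. Given a finite family of trajectories, we can therefore fix one $h$ that works for at least half of the family. From now on, cells are translated and trajectories are in general position.

By Lemma 4, on $[t_-,t_+]$ a trajectory visits only regular cells, saddle cells and edges. Successive crossings of one edge are separated by a visible time, so the total number of crossings is moderate.

Partition each edge into few intervals, called *gates*, on which $F\wedge\gamma'$ is monotone and does not change sign. On the interval spanned by the crossings of $u$ with a gate, $G\wedge\gamma'$ has constant sign and modulus at least $\nu/2$. The monotonicity lemma of Poincaré–Bendixson theory [18, Ch. VII] states that successive intersections of a planar orbit with a transversal arc are monotone along that arc. Thus the crossings of a gate are strictly monotone, unless the orbit is periodic, in which case they coincide.

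A *passage* is the part of an orbit between consecutive edge crossings. Its *type* consists of its cell, its entry gate and its exit gate. There are few types.

In a regular cell, one component of $G$ has modulus at least $v/2$, so every orbit arc in the cell lasts at most $8/v$. Also, either $\operatorname{div}G\le C\mu$ or $\operatorname{div}G\ge-C\mu$ throughout the cell. The next lemma therefore applies to all arcs in the cell, in one fixed direction of time.

**Lemma 5.** Let $u:[0,\tau]\to\mathcal K+h$ be an arc of $G$ with moderate duration and visible speed. Suppose $\int_s^t\operatorname{div}G(u)\le1$ for all $s\le t$. If $\tilde u$ solves $\dot{\tilde u}=\tilde G(\tilde u)$ and
$$\varepsilon:=|\tilde u(0)-u(0)|+\sup|\tilde G-G|\le1/M,$$
then $|\tilde u-u|\le M\varepsilon$ on $[0,\tau]$.

*Proof.* Write a solution of the variational equation as $V=q_1G+q_2G^\perp$. By Liouville's formula, $G\wedge V=q_2|G|^2$ is multiplied by $\exp\int_s^t\operatorname{div}G$ between times $s$ and $t$. Substitution in the variational equation gives $|\dot q_1|\le C|q_2|$. Hence all forward propagators have norm at most some moderate $M_0$. Variation of constants gives
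$$|\tilde u(t)-u(t)|\le M_0(1+\tau)\Big(\varepsilon+C\sup_{[0,t]}|\tilde u-u|^2\Big),$$
and a continuity argument finishes the proof. ∎

**Lemma 6.** Let $J$ be the interval spanned by the entry parameters of two passages of $u$ of the same type. Every orbit of $G$ starting in $J$ makes a passage of that type. The map from entry to exit parameter is a composition of one or five $C^2$ diffeomorphisms, called *links*, with the following properties.

(a) Each link $\psi$ has $\mathcal V(\psi)\le B$. Its inputs, its outputs and $\log|\psi'|$ are moderate.

(b) For one of the choices $\varphi=\psi$ or $\varphi=\psi^{-1}$, depending only on the type and the link, $\log|\varphi'|$ is $M$-Lipschitz. If $\tilde\varphi$ is the corresponding map for another trajectory, then
$$\big|\log|\varphi'(s)|-\log|\tilde\varphi'(\tilde s)|\big|\le M(|s-\tilde s|+\eta).$$

(c) Call the inputs and outputs of the links the *coordinates* of a passage. Suppose two passages of this type, possibly on different trajectories, have coordinates within $\varepsilon$ of each other. Then their durations differ by at most $M(\varepsilon+\eta)$.

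*Proof.* **Regular cells.** If $J$ is not a point, the two passages and the two gate segments bound a Jordan domain inside the cell. An orbit entering this domain through $J$ leaves it within time $8/v$, and can do so only through the exit segment. This defines a single link $\psi$.

Let $\gamma_0$ and $\gamma_1$ be the entry and exit edges, and let $\Gamma_s$ be the arc starting at $\gamma_0(s)$. Liouville's formula gives
$$\log|\psi'(s)|=\int_{\Gamma_s}\operatorname{div}G\,dt+\log|G\wedge\gamma_0'(s)|-\log|G\wedge\gamma_1'(\psi(s))|.\tag{5}$$
This is moderate. Each of the last two terms has variation $O(\log\Lambda)$, because $F\wedge\gamma_i'$ is monotone on a gate and $(G-F)\wedge\gamma_i'$ has size and variation $O(\Lambda^{-n_0})$.

For the first term, correct the translated form $\alpha$ by
$$\beta=\frac{\operatorname{div}G-\alpha(G)}{|G|^2}\,(G_1dx+G_2dy),$$
so that $(\alpha+\beta)(G)=\operatorname{div}G$. The coefficients of $\alpha$ are simple and moderate. Integrating along horizontal and vertical lines therefore shows that $\iint|\nabla\alpha|$ is moderate, with an exponent independent of $\mu$. Since $G$ is within $C\mu$ of $F(\cdot-h)$ in $C^2$, taking $\mu$ small gives $|\beta|\le1$ and $\iint|d\beta|\le1$.

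Let $A_i$ be a primitive of $\alpha(\gamma_i')$. Partition $J$ and apply Stokes' theorem to the strips between consecutive arcs $\Gamma_s$. The strips are disjoint, so
$$\operatorname{Var}\Big[\int_{\Gamma_s}\operatorname{div}G\,dt-A_1(\psi(s))+A_0(s)\Big]\le\iint|d\alpha|+C\le B.$$
Let $E_i$ be a primitive of $e^{-A_i}$. By (5), the logarithm of the modulus of the derivative of $E_1\circ\psi\circ E_0^{-1}$ has variation at most $B$. Lemma 1(ii) bounds the distortion of this map. Lemma 1(iii), after a reflection if necessary, bounds the distortions of $E_0$ and $E_1$. Subadditivity now proves (a).

For (b) and (c), reverse time if necessary so that Lemma 5 applies forward, and let $\varphi$ be the forward map. Consider passages with data $(s,G)$ and $(\tilde s,\tilde G)$ and durations $\tau$ and $\tilde\tau$. Put $\varepsilon=|s-\tilde s|+\sup|G-\tilde G|$. The quantities to be compared are moderate, so we may assume that $\varepsilon$ is below any required visible threshold.

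By Lemma 5 and transversality, the second orbit meets the exit edge at a time within $M\varepsilon$ of $\tau$. We check that this time is positive. It varies continuously along the segment from $(s,G)$ to $(\tilde s,\tilde G)$, so it suffices to show that it cannot vanish. This is clear if the entry and exit edges are distinct, since they are then disjoint. If they coincide, $G\wedge\gamma'$ has opposite signs at entry and exit, which keeps those points a visible distance apart.

It follows that $\tilde\tau\le\tau+M\varepsilon$, and by symmetry $|\tau-\tilde\tau|\le M\varepsilon$. The arcs and their endpoints are therefore $M\varepsilon$-close. Formula (5) gives (b), and the case $\tilde G=G$ gives the Lipschitz bound.

**Saddle cells.** Write $O^*$ for a quantity bounded by $r\Lambda^{O(1)}$, with an exponent independent of $r$. In the affine coordinates of the translated parallelogram, on the complex bidisc of radius $100$,
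$$\dot\xi_0=\lambda_+\xi_0+O^*,\qquad\dot\zeta_0=-\lambda_-\zeta_0+O^*.$$
The Lyapunov–Perron integral equations for bounded forward and backward solutions are contractions with constant $O^*$. They give invariant holomorphic graphs $\xi_0=g_s(\zeta_0)$ and $\zeta_0=g_u(\xi_0)$ over discs of radius $20$, with $g_s,g_u=O^*$. As fixed points of uniform contractions, these graphs change by at most $M\eta$ as $G$ ranges over $\mathcal G$.

After changing signs, the passage enters through $\zeta_0=1$ and leaves through $\xi_0=1$. Put
$$\xi=\frac{\xi_0-g_s(\zeta_0)}{1-g_s(\zeta_0)},\qquad\zeta=\frac{\zeta_0-g_u(\xi_0)}{1-g_u(\xi_0)}.$$
The axes are now invariant. Hence, on the bidisc of radius $5$,
$$\dot\xi=\xi(\lambda_++O^*),\qquad\dot\zeta=-\zeta(\lambda_-+O^*).$$
The entry side is $\zeta=1$, and on it $\xi$ is an affine function of the edge parameter. The same holds for $\zeta$ on the exit side $\xi=1$.

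Both $\xi$ and $\zeta$ are positive along the passage. With $X=\log\xi$ and $Z=\log\zeta$, the passage runs from $(X,0)$ to $(0,\Psi(X))$ along
$$\frac{dZ}{dX}=k(X,Z)=-\frac{\lambda_-}{\lambda_+}+O^*.$$
By Cauchy's estimates, the first two derivatives of $k$ are $O^*$ for $X,Z\le1$. Since the two given passages last at most $T$, we have $|X|,|\Psi(X)|\le\Lambda^2$ throughout $J$. The five links are an affine map, $\log$, $\Psi$, $\exp$, and another affine map. Their composition is monotone, so all of $J$ leaves through the same gate.

We have
$$\Psi'(X)=-k(X,0)\exp\int_X^0k_Z,$$
where the integral is taken along the solution. For small $r$, this shows that $\log\Psi'$ is Lipschitz with total variation at most $1$. Changing $G$ within $\mathcal G$ changes $k$ by at most $M\eta$ in $C^1$. Since $\Lambda^2\sup|k_Z|\le1$, Grönwall's inequality gives (b) for $\Psi$. The same argument, applied to the duration $\int dX/(\lambda_++O^*)$, gives (c).

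For the links $\exp$ and $\log$, take $\varphi=\exp$ in (b) and use Lemma 1(iii) in (a). The affine links have zero distortion, and the logarithms of their slopes change by at most $M\eta$. ∎

### 4.4. Proof of the main result

*Proof of Proposition 1.* Take a finite separated family, and keep the half that is in general position for a common $h$. We assign each trajectory a code of $d^{O(1)}\log(1/\eta)$ bits, and show that trajectories with the same code are $\delta$-close. If the speed is always below $\Lambda^{-4}$, the code records this fact and the rounded initial value. Otherwise, consider the passages in $[t_-,t_+]$.

*The itinerary.* The crossings of a gate are monotone. By Lemma 6, each type is therefore used during a run of consecutive visits to its entry gate. So the rule assigning a type to each gate changes only few times.

Between changes, the gates follow a fixed map on a set of few elements. The itinerary thus consists of few individual passages and few *stretches*. Each stretch repeats a cycle of few types for turns $j=0,\dots,n$, where $n\ge3$ is moderate. Shorter repetitions are counted as individual passages.

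*The code.* We record the following data, rounding real numbers to accuracy $\eta$:

- $t_\pm$ and $u(t_\pm)$, the initial and final cells, and the time and position of the first crossing, if there is one;
- the itinerary, with each stretch given by its cycle and its number of turns;
- the coordinates of each individual passage, and of the passages in the first and last turn of each stretch;
- whether the orbit is periodic and, if it is not, the numbers $z_1,a,b$ of (3) for each stretch.

In the last item, $s_0,\dots,s_{n+1}$ are the crossings of the first gate of the cycle, oriented to be increasing. There are few numbers in the code. Each has modulus at most $e^B$, by Lemma 6(a) and the first part of Lemma 2. The code therefore has the stated length.

*Comparing a stretch.* Let $u$ and $\tilde u$ have the same code. If they are periodic, every turn has the recorded coordinates. Otherwise, let $\psi_1,\dots,\psi_k$ be the links of the cycle. Restrict each link to the interval between its inputs at turns $0$ and $n$, and take the endpoints in that order. The composition is the return map $R:[s_0,s_n]\to[s_1,s_{n+1}]$.

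Corresponding intervals for $u$ and $\tilde u$ have endpoints within $\eta$, so their affine identification moves points by at most $\eta$. Lemmas 1(iv) and 6(b) give $|\varphi^\sharp-\tilde\varphi^\sharp|\le M\eta$, and show that $\log(\varphi^\sharp)'$ is $M$-Lipschitz. By Lemmas 1(i) and 6(a), $\varphi^\sharp$ is $e^B$-bi-Lipschitz. Both estimates therefore pass to its inverse at the cost of a factor $e^B$.

There are only few links. After enlarging $B$, every partial composition $\psi_i^\sharp\circ\dots\circ\psi_1^\sharp$ is $e^B$-Lipschitz and within $e^B\eta$ of its counterpart, and $R$ satisfies the hypotheses of Lemma 2. That lemma shows that corresponding logits differ by at most $e^{O(B)}\eta$, at every link and every intermediate turn. The intervals have moderate lengths and nearly equal endpoints, so the same bound holds for the coordinates themselves.

*Comparing the trajectories.* By Lemma 6(c), corresponding passages have durations within $e^{O(B)}\eta$. There are moderately many passages. Hence all corresponding crossing times and positions differ by at most $e^{O(B)}\eta$.

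On each part of $u$ in a regular cell, including the first and last parts, we now know that $\tilde u$ is this close to $u$ at both ends. Lemma 5, applied from the appropriate end, extends the bound to the whole part. In a saddle cell, the two trajectories are within $4r+e^{O(B)}\eta$ of each other. Outside their intervals $[t_-,t_+]$, each moves by at most $\Lambda^{-3}$.

Since $B$ does not depend on $n_0$, we may choose $n_0$ so that all smallness conditions hold and $e^{O(B)}\eta\le\Lambda^{-2}$. Then $\sup|u-\tilde u|\le\delta$. Distinct members of the family thus have distinct codes. ∎

*Proof of Theorem 1.* The fields defining $\mathcal P_d(T)$ are bounded by $2^d$ on $\Omega_1$. Divide them by $2^d$ and replace $T$ by $2^dT$. They then lie in the unit ball of a normed space of dimension $2p$, which can be split into at most $(5/\eta)^{2p}$ sets of diameter at most $\eta$. Apply Proposition 1 to each set. A maximal separated family is a cover, and $\log\Lambda\le Cd\log(T/\delta)$. This proves the polynomial upper bound.

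For $\mathcal A_\omega(T)$, truncated Chebyshev expansions give approximations of degree $d$ with error $C_\omega e^{-c_\omega d}$ on a smaller neighborhood $\Omega_{\omega'}$. On that neighborhood, the fields can therefore be split into $\exp(C_\omega\log^3(1/\eta))$ sets of diameter at most $\eta$. Choose $d$ of order $\log(T/\delta)$, so that the approximation error is at most $\Lambda^{-n_0}/2$. Proposition 1, with $\omega'$ in place of $\omega$, applies to each set and gives the analytic bound.

For the lower bound, the constant trajectories give $\mathsf N\ge\delta^{-2}$. The rotations $(\cos(2\pi kt/T),\sin(2\pi kt/T))$, for integers $0\le k\le T/(2\pi)$, are at mutual distance $2$. They give $\mathsf N\ge T/(2\pi)$. ∎

## 5. Example ODE systems

The Duffing and Van der Pol trajectories considered in [3] are planar and bounded for all positive times. After the rescaling in Remark 1, Theorem 2 applies to them for every training time. At a fixed sampling step and noise level, the mean squared error per measurement is $O(\log N/N)$. The bound is unaffected if the library loses rank along the trajectory, or if the coefficients are close to a bifurcation.

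The Rössler example of [3] has three states and quadratic equations, with parameters $0.2$, $0.2$ and $5.7$. For these values, Zgliczyński [19] proved that a Poincaré map has a compact invariant set with symbolic dynamics of positive entropy. Theorem 3(b) therefore applies. Uniformly accurate reconstruction requires order $\sigma^2T$ measurements for this system. In contrast, order $(1+\sigma^2)\log T$ random measurements suffice for all quadratic systems with two states, at a fixed noise level and accuracy.

## 6. Discussion

For two states, the premise behind library-based denoising survives on arbitrarily long records. The bounded oracle error of [3] cannot be attained uniformly as the training time grows, but the necessary growth is only logarithmic. For denoising alone, the choice of basis also matters less than one might expect. If the library is replaced by the assumption of bounded analyticity, the error remains polylogarithmic.

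These results have several limits. The fit (1) is nonconvex, and we give no efficient algorithm for it. In particular, we do not prove that the projection methods of [3] attain its error. The theorems concern states and derivatives on the observed interval, and not coefficients, which need not be identifiable. Finally, we have not optimized the exponent of $d$. It would be useful to know whether the minimax error is bounded by $C\sigma^2p\log(2+T)$, and whether a convex method can achieve such a bound.

## Appendix A. Additional theoretical results and proofs

The arguments here are standard applications of covering numbers and Fano's inequality [20].

### A.1. Proof of Theorem 2

Let $|\cdot|_N$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product of the sampled values. Let $\mathcal W$ be a minimal $\delta$-cover of $\mathcal U$, and put
$$Z=\max_{w\in\mathcal W}\big(2\langle\epsilon,w-u^*\rangle-\tfrac14|w-u^*|_N^2\big).$$
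The Gaussian moment generating function gives $\mathbb Ee^{Z/(8\sigma^2)}\le|\mathcal W|$, so $\mathbb EZ\le8\sigma^2\log|\mathcal W|$.

Optimality in (1) gives $|\hat u-u^*|_N^2\le2\langle\epsilon,\hat u-u^*\rangle$. Approximating $\hat u$ by an element of $\mathcal W$, we obtain
$$|\hat u-u^*|_N^2\le Z+\tfrac12|\hat u-u^*|_N^2+\tfrac12N\delta^2+2\delta\sum_i|\epsilon_i|.$$
Since $\delta\le\sigma/N$, it follows that $\mathbb E|\hat u-u^*|_N^2\le\sigma^2(16\log|\mathcal W|+7)$. This proves (a).

For random times, use $|w-u^*|^2\le8$ and $e^{-x}\le1-x/2$ on $[0,1]$. They give
$$\mathbb E\exp\Big[\tfrac18\Big(\tfrac N2\|w-u^*\|^2-|w-u^*|_N^2\Big)\Big]\le1.$$
The expected maximum over $\mathcal W$ of the expression in parentheses is therefore at most $8\log|\mathcal W|$. Combined with (a), this proves the state bound in (b).

For the derivative, note that the field components are bounded by $3$ on $\Omega_\omega$ in both classes. So $f=\hat u-u^*$ extends holomorphically, with an absolute bound, to the $\omega/3$-neighborhood of $[0,T]$. Split $[0,T]$ into intervals $I$ of length between $\omega/12$ and $\omega/6$. On each, a Taylor polynomial $g$ of degree $O(L)$ satisfies $|f-g|+\omega|f'-g'|\le\delta$. The $L^2$ Markov inequality gives
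$$\int_I|g'|^2\le CL^4\omega^{-2}\int_I|g|^2.$$
Hence $\|f'\|^2\le CL^4\omega^{-2}(\|f\|^2+\delta^2)$, which completes (b).

For (c), compare each point of $I$ with its nearest grid point in $I$. This gives
$$\int_I|g|^2\le4\Delta t\sum_{t_i\in I}|g(t_i)|^2+8\Delta t^2\int_I|g'|^2.$$
When $\Delta t\le c\omega/L^2$, the last term can be absorbed on the left. Summing over $I$ yields $\|f\|^2\le C(|f|_N^2/N+\delta^2)$. Now apply (a) and the derivative inequality. ∎

### A.2. Proof of Theorem 3

(a) Let $n=\lfloor T/(2\pi)\rfloor+1\ge16$. For $0\le k<n$, define
$$u^{(k)}(t)=a(\cos\lambda_kt,\sin\lambda_kt),\qquad\lambda_k=\frac{2\pi k}{N\Delta t},\qquad a^2=\min\Big\{1,\frac{\sigma^2\log n}{4N}\Big\}.$$
These curves belong to $\mathcal P_d(T)$. Their pairwise squared distances on the grid equal $2Na^2$, so the pairwise Kullback–Leibler divergences are at most $\frac14\log n$. By Fano's inequality, every test among them errs with average probability at least $1/2$. The risk is therefore at least $Na^2/4$.

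(b) Let $\Phi^t$ be the flow. The variational principle gives a $\Phi^1$-invariant probability measure on $K$ and a finite partition, with boundaries of measure zero, whose entropy rate $h$ is positive. Draw $u^*(0)$ from this measure. Put $n=\lfloor T\rfloor$, and let $Z_k$ be the atom containing $u^*(k)$, for $0\le k<n$. The joint entropy of these symbols is at least $nh$.

Given an estimator $\hat u$, choose $x_k\in K$ to minimize $\int_0^1|\hat u(k+t)-\Phi^t(x_k)|^2dt$. The maps $\Phi^{-t}$, $0\le t\le1$, are uniformly Lipschitz on $K$, so
$$|x_k-u^*(k)|^2\le C_K\int_k^{k+1}|\hat u-u^*|^2dt.$$

Suppose the risk is below a sufficiently small $c_K$. Since the partition boundaries have measure zero, the atom containing $x_k$ then differs from $Z_k$ with arbitrarily small average probability. Fano's inequality, applied to each symbol, bounds the conditional entropy of the symbols given the data by $nh/2$. The mutual information between $u^*(0)$ and the data is thus at least $nh/2\ge Th/4$.

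For Gaussian noise, that mutual information is at most $N\operatorname{diam}(K)^2/(2\sigma^2)$. This contradicts $N\le c_K\sigma^2T$ when $c_K$ is small. ∎

## References

1. S. L. Brunton, J. L. Proctor, J. N. Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems, Proc. Natl. Acad. Sci. 113 (2016).
2. D. A. Messenger, D. M. Bortz, Weak SINDy: Galerkin-based data-driven model selection, Multiscale Model. Simul. 19 (2021).
3. J. Wentz, A. Doostan, Derivative-based SINDy (DSINDy): Addressing the challenge of discovering governing equations from noisy data, arXiv:2211.05918.
4. J. M. Hokanson, G. Iaccarino, A. Doostan, Simultaneous identification and denoising of dynamical systems, SIAM J. Sci. Comput. 45 (2023).
5. K. Kaheman, S. L. Brunton, J. N. Kutz, Automatic differentiation to simultaneously identify nonlinear dynamics and extract noise probability distributions from data, Mach. Learn.: Sci. Technol. 3 (2022).
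6. Y. Zhu, M. Mirzaei, Classes of ODE solutions: smoothness, covering numbers, implications for noisy function fitting, and the curse of smoothness phenomenon, arXiv:2011.11371.
7. W. Horbelt, J. Timmer, Asymptotic scaling laws for precision of parameter estimates in dynamical systems, Phys. Lett. A 310 (2003).
8. S. P. Lalley, A. B. Nobel, Denoising deterministic time series, Dyn. Partial Differ. Equ. 3 (2006).
9. K. McGoff, S. Mukherjee, N. Pillai, Statistical inference for dynamical systems: A review, Stat. Surv. 9 (2015).
10. L.-S. Young, Entropy of continuous flows on compact 2-manifolds, Topology 16 (1977).
11. C. Labrousse, Polynomial entropy for the circle homeomorphisms and for $C^1$ nonvanishing vector fields on $\mathbb T^2$, arXiv:1311.0213.
12. A. Kanigowski, Slow entropy for some smooth flows on surfaces, arXiv:1612.09364.
13. E. Benoît, J.-L. Callot, F. Diener, M. Diener, Chasse au canard, Collect. Math. 32 (1981).
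14. W. de Melo, S. van Strien, One-Dimensional Dynamics, Springer, 1993.
15. J.-M. Lion, J.-P. Rolin, Théorème de préparation pour les fonctions logarithmico-exponentielles, Ann. Inst. Fourier 47 (1997).
16. OpenAI, Uniform bounds for planar polynomial limit cycles, preprint, 2026, github.com/openai/math.
17. S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.
18. P. Hartman, Ordinary Differential Equations, 2nd ed., SIAM, 2002.
19. P. Zgliczyński, Computer assisted proof of chaos in the Rössler equations and in the Hénon map, Nonlinearity 10 (1997).
20. M. J. Wainwright, High-Dimensional Statistics: A Non-Asymptotic Viewpoint, Cambridge University Press, 2019.
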